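# Backward-Stable Primal-Dual Methods and Sample Complexity of Stochastic Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear and convex programs with $d$ variables and $m$ constraints, where each constraint is the mean of an unknown distribution that can only be sampled. We give a method that draws $\tilde{\mathcal O}((m+d)/\epsilon^2)$ samples and returns primal and dual solutions of a single nearby program, whose $m$ constraint distributions all lie within Hellinger distance $\epsilon$ of the true ones. The residual duality gap and the scale of the problem enter only through logarithms. By comparison, estimating just one constraint to this accuracy can take $\Omega(d/\epsilon^2)$ samples. The bound is optimal up to logarithms, and every static sampling rule needs $\Omega(md/\epsilon^2)$ samples. When all nearby linear programs share a nondegenerate optimal basis, $\tilde{\mathcal O}(1/\epsilon^2)$ samples per constraint recover it exactly. The minimax rate of discounted reinforcement learning follows as a special case.

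## 1. Introduction

In many linear programs the coefficients are expectations, and a simulator produces one noisy copy of one constraint at a time. The Bellman linear program of a Markov decision process (MDP) is the best-known example. Chen and Wang (2016) observed that learning an optimal policy amounts to finding the optimal basis of such a program. They proposed to solve it as a stochastic saddle point problem, and conjectured that adaptive sampling would lower the cost.

The sample complexity of MDPs has since been settled, and the answer has a remarkable feature. Each constraint has $|\mathcal S|$ unknown coefficients, yet the number of samples needed per constraint depends on $|\mathcal S|$ only logarithmically. The program is solved long before its constraints are known. The proofs rely on monotonicity and contraction of the Bellman operator, so they do not say whether this feature belongs to dynamic programming or to linear programming.

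In this paper, we show that it holds for every bounded linear program, and for convex programs too. A general program can be arbitrarily ill-conditioned, so we measure accuracy by *backward error*. We ask that the output solve a program that is statistically close to the true one, constraint by constraint.

We make four contributions.

1. We develop the Backward-stable Primal-Dual method (BPD). From $\tilde{\mathcal O}((m+d)/\epsilon^2)$ samples it returns a pair $(\hat x,\hat\lambda)$ with duality gap at most $\tau$ for one program whose constraint distributions are each within Hellinger distance $\epsilon$ of the truth. The cost is polylogarithmic in $1/\tau$. No Slater, nondegeneracy or curvature condition is needed.

2. We show that $\Omega((m+d)/\epsilon^2)$ samples are necessary, and that static sampling needs $\Omega(md/\epsilon^2)$. For general programs, adaptivity therefore gains a factor $\min\{m,d\}$, up to logarithms.

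3. We show that an optimal basis that is stable under such perturbations is recovered exactly from $\tilde{\mathcal O}(1/\epsilon^2)$ samples per constraint, whatever the dimension or conditioning.

4. We derive the known minimax rate for discounted MDPs from the general theorem, simultaneously for the value, the policy and the occupancy measure.

**Paper Organization** Section 2 gives the model and earlier work. Section 3 develops an optimality criterion for nearby programs. Section 4 describes the algorithm, Section 5 states the results, and Section 6 proves them.

**Notations** We write $e$ for the all-ones vector, $e_l$ for a unit vector, $\|\cdot\|$ for the Euclidean norm and $\Pi_\Lambda$ for Euclidean projection onto $\Lambda$. The expectation of $f$ under $Q$ is $Qf$. The Hellinger distance is $\mathsf h(P,Q)=(\int(\sqrt{dP}-\sqrt{dQ})^2)^{1/2}$. It is a metric, it bounds total variation, and Markov kernels do not increase it. On a compact metric space, the ball $\mathcal B(P,r)=\{Q:\mathsf h(P,Q)\le r\}$ is convex and weakly compact. The symbol $\tilde{\mathcal O}$ hides logarithmic factors.

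## 2. Background

### 2.1 Stochastic Linear and Convex Programs

Let $\mathcal X\subset\Re^d$ be compact and convex with nonempty interior. Let $\Lambda\subset\Re^m_+$ be nonempty, compact and convex, and let $c$ be a continuous convex function on $\mathcal X$. For each $i\le m$, let $\mathcal Z_i$ be a set of continuous convex functions on $\mathcal X$ that is compact in the uniform norm. A *program* is a tuple $P=(P_1,\dots,P_m)$, where $P_i$ is the law of a random function $z\in\mathcal Z_i$. It defines the saddle point problem

$$\min_{x\in\mathcal X}\max_{\lambda\in\Lambda}\ L_P(x,\lambda)=c(x)+\sum_{i=1}^m\lambda_i\,P_iz(x).$$

Linear programs correspond to affine $c$ and $z$. We normalize so that $|c|\le1$, $|z|\le1$ and $\|\lambda\|_1\le1$. Any instance can be rescaled to this form, which changes only the tolerance $\tau$ below. The duality gap is

$$\mathrm{gap}_P(\hat x,\hat\lambda)=\max_{\lambda\in\Lambda}L_P(\hat x,\lambda)-\min_{x\in\mathcal X}L_P(x,\hat\lambda).$$

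**Definition 1** *A program $Q$ is $\epsilon$-near $P$ if $\mathsf h(P_i,Q_i)\le\epsilon$ for every $i$. A pair $(\hat x,\hat\lambda)\in\mathcal X\times\Lambda$ is an $(\epsilon,\tau)$-backward solution if $\mathrm{gap}_Q(\hat x,\hat\lambda)\le\tau$ for some $Q$ that is $\epsilon$-near $P$.*

Since $Q_i$ is a distribution on $\mathcal Z_i$, known coefficients are never perturbed. Integrating $f-Pf$ against the identity $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ for densities gives

$$|Qf-Pf|\le2\epsilon\sqrt{\mathrm{Var}_P f}+\epsilon^2\sup|f-Pf|\qquad\text{if }\mathsf h(P,Q)\le\epsilon.$$

To first order, then, each constraint moves by at most $2\epsilon$ of its own standard deviation, in all directions at once. A sample mean generally needs order $d/\epsilon^2$ samples to be this accurate.

### 2.2 Discounted Markov Decision Processes

Consider an MDP with states $\mathcal S$, actions $\mathcal A$, random rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$ and $\xi=e/|\mathcal S|$. The Bellman linear program minimizes $\xi^Tv$ subject to one constraint for each pair $(i,a)$. Its Lagrangian is

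$$L_P(v,\lambda)=\xi^Tv+\sum_{i,a}\lambda_{i,a}\,\mathbf E_{(\hat r,j)\sim P_{i,a}}\big[\hat r+\gamma v(j)-v(i)\big].\tag{1}$$

Here $\mathcal Z_{i,a}$ is indexed by $(\hat r,j)\in[0,1]\times\mathcal S$, so every nearby program is again an MDP. We write $v^\pi$ for the value of a policy $\pi$, $v^*$ for the optimal value, and $\lambda^\pi$ for the discounted state-action occupancy of $\pi$ started from $\xi$.

### 2.3 Related Works

Stochastic approximation for saddle point problems and expectation constraints is studied by Nemirovski et al. (2009) and Yan and Xu (2021). Uniform convergence bounds for sample averages (Wang and Ahmed, 2008) spend order $d/\epsilon^2$ samples on each constraint.

The closest sample bounds come from collaborative and on-demand learning (Blum et al., 2017; Haghtalab et al., 2022). They are additive in the number of distributions and the complexity of the decision set. Their guarantee is an error of $\epsilon$ times a common bound on all losses, which is weaker than Definition 1. Shapiro and Homem-de-Mello (2000) show that sample averages solve polyhedral stochastic programs exactly, with an error probability that decays at an instance-dependent exponential rate.

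For MDPs, the minimax rate was established by Azar et al. (2013), Agarwal et al. (2020) and Li et al. (2020), among others. Zurek and Chen (2026) determine it up to constants under static sampling. Our exact recovery proof uses a leave-one-out argument in the spirit of these works.

Backward error is the classical criterion of Wilkinson (1963), and divergence balls are standard in robust optimization (Ben-Tal et al., 2013). Our outer iteration is a randomized form of the ordering arguments of Ekeland (1974) and Brézis and Browder (1976). It is related to the recursive regularization of Allen-Zhu (2018). The inner iteration reuses a holdout until it raises an alarm, an idea from Blum and Hardt (2015) and Dwork et al. (2015). It also uses the observation of Marsden et al. (2025) that a stochastic cut need only be accurate toward the optimum. The smoothing in Section 3 is that of Nesterov (2005).

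## 3. Primal-Dual Optimality for Nearby Programs

We first make the multiplier a function of primal variables. Fix $\tau\in(0,1)$ and define

$$\mathcal Y=\mathcal X\times[-1,2]^m,\qquad \Phi(s)=\max_{\lambda\in\Lambda}\Big\{\lambda^Ts-\frac\tau4\|\lambda\|^2\Big\},\qquad F(x,s)=c(x)+\Phi(s).$$

The maximizer in $\Phi$ is $\nabla\Phi(s)=\Pi_\Lambda(2s/\tau)$, which is $(2/\tau)$-Lipschitz. The function $F$ is convex and varies by at most $5$ on $\mathcal Y$. We regard $s_i$ as a budget for constraint $i$.

**Definition 2** *For $y=(x,s)\in\mathcal Y$, a distribution $R$ on $\mathcal Z_i$ and $r\ge0$, let*

$$\mathcal D_i(y;R,r)=\big\{(x',s')\in\mathcal Y:\ Qz(x')\le s_i'\ \text{ for all }Q\in\mathcal B(R,r)\text{ with }Qz(x)\le s_i\big\}.$$

*The safe set of $y$ and its safe improvement are*

$$\mathcal D^r(y)=\bigcap_{i}\mathcal D_i(y;P_i,r),\qquad G(y,r)=F(y)-\min_{\mathcal D^r(y)}F .$$

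A move is thus safe if it keeps every budget in all nearby models that kept that budget before. The following properties are immediate.

(D1) Each $\mathcal D_i(y;R,r)$ is closed and convex. It contains $y$ and $\mathcal Y^\circ=\mathcal X\times[1,2]^m$, and it shrinks as $r$ grows.

(D2) If $y'\in\mathcal D^r(y)$, then $\mathcal D^r(y')\subseteq\mathcal D^r(y)$.

(D3) Call $(x,s)$ *feasible* if $P_iz(x)\le s_i$ for all $i$. If $y$ is feasible, so is every point of $\mathcal D^r(y)$.

**Theorem 1 (Backward Optimality Criterion)** *Let $\hat y=(\hat x,\hat s)$ be feasible with $G(\hat y,\epsilon)\le\tau^3/(72m)$, and let $\hat\lambda=\Pi_\Lambda(2\hat s/\tau)$. Then $(\hat x,\hat\lambda)$ is an $(\epsilon,\tau)$-backward solution.*

*Proof.* The set $\mathcal Q_i=\{Q\in\mathcal B(P_i,\epsilon):Qz(\hat x)\le\hat s_i\}$ is convex and compact, and it contains $P_i$. Put $U_i(x)=\max_{Q\in\mathcal Q_i}Qz(x)$. For every $x\in\mathcal X$, the point $y=(x,U(x))$ lies in $\mathcal D^\epsilon(\hat y)$. By (D1), so does $\hat y+t(y-\hat y)$ for $t=\tau^2/(36m)$.

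Convexity of $c$, smoothness of $\Phi$ and $\|U(x)-\hat s\|^2\le9m$ give

$$-G(\hat y,\epsilon)\le t\big[c(x)-c(\hat x)+\hat\lambda^T(U(x)-\hat s)\big]+\frac{9mt^2}{\tau}.$$

Dividing by $t$, we obtain for all $x$ that

$$\max_{Q\in\prod_i\mathcal Q_i}L_Q(x,\hat\lambda)=c(x)+\hat\lambda^TU(x)\ge c(\hat x)+\hat\lambda^T\hat s-\frac{3\tau}4 .$$

The function $L_Q(x,\hat\lambda)$ is continuous, convex in $x$ and affine in $Q$, and both domains are compact and convex. By the minimax theorem (Sion, 1958), one $Q\in\prod_i\mathcal Q_i$ satisfies this lower bound for all $x$. For the same $Q$ and every $\lambda\in\Lambda$,

$$L_Q(\hat x,\lambda)\le c(\hat x)+\lambda^T\hat s\le c(\hat x)+\hat\lambda^T\hat s+\frac\tau4,$$

because $\lambda\ge0$ and $\hat\lambda$ attains $\Phi(\hat s)$. Hence $\mathrm{gap}_Q(\hat x,\hat\lambda)\le\tau$. ∎

Samples cannot separate two close radii. We can only find a point that is safe at one radius and competes with the safe points at a slightly larger one. This turns out to be enough for geometric progress.

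**Theorem 2 (Moving or Staying Halves the Improvement)** *Let $r\le r'$, and let $y^+\in\mathcal D^r(y)$ satisfy $F(y^+)\le\min_{\mathcal D^{r'}(y)}F+\zeta$. Then*

$$G(y^+,r')+G(y,r')\le G(y,r)+\zeta .$$

*Proof.* By (D1) and (D2), $\mathcal D^{r'}(y^+)\subseteq\mathcal D^r(y^+)\subseteq\mathcal D^r(y)$. Hence $G(y^+,r')\le F(y^+)-\min_{\mathcal D^r(y)}F$. The hypothesis gives $G(y,r')\le F(y)-F(y^+)+\zeta$. Add the two inequalities. ∎

## 4. A Stochastic Primal-Dual Method for General Programs

**Learning Setting**

(i) The sets $\mathcal X,\Lambda,\mathcal Z_1,\dots,\mathcal Z_m$ and the function $c$ are known. For linear programs, one may always take $\mathcal Z_i$ to be all affine functions bounded by $1$.

(ii) The distributions $P_1,\dots,P_m$ are unknown.

(iii) On input $i$, an oracle returns an independent sample $z\sim P_i$.

A *batch* for constraint $i$ consists of $n$ new samples from $P_i$. Its size is

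$$n(\eta,p)=\Big\lceil\frac{C}{\eta^2}\,\ln\frac1\eta\,\ln\frac1{\eta p}\Big\rceil,$$

where $C$ is the absolute constant of Lemma 2.

---

**Algorithm 1** Backward-Stable Primal-Dual Method (BPD)

**Input:** the oracle and $\epsilon,\tau,\delta\in(0,1)$.

Set $K=\lceil\log_2\frac{1440m}{\tau^3\delta}\rceil$, $\;T=3(m+d)K$, $\;\eta=\frac{\epsilon}{2K}$, $\;p=\frac{\delta}{2KmT(T+1)}$ and $n=n(\eta,p)$. Let $y_0=(x_0,e)$ for any $x_0\in\mathcal X$.

**For** $k=0,\dots,K-1$:

1. Draw a batch for every constraint. Write $\hat P_i$ for the empirical law of the current batch of constraint $i$, and let $\hat{\mathcal D}_i=\mathcal D_i(y_k;\hat P_i,(2k+1)\eta)$.
2. Set $\mathcal W\leftarrow\mathcal Y$ and $y^+\leftarrow y_k$.
3. Repeat $T$ times, stopping early if $\mathcal W$ has zero volume:
   - Let $u$ be the centroid of $\mathcal W$.
   - If $u\notin\hat{\mathcal D}_i$ for some $i$, take the smallest such $i$. Set $\mathcal W\leftarrow\mathcal W\cap\hat{\mathcal D}_i$, then replace the batch of constraint $i$ by a new one.
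   - Otherwise *accept* $u$. Set $\mathcal W\leftarrow\mathcal W\cap\{F<F(u)\}$, and set $y^+\leftarrow u$ if $F(u)<F(y^+)$.
4. Toss a fair coin and set $y_{k+1}$ to $y^+$ or $y_k$ accordingly.

**Output:** $\hat x$ and $\hat\lambda=\Pi_\Lambda(2\hat s/\tau)$, where $y_K=(\hat x,\hat s)$.

---

**Implementation and Computational Complexities** Each inner step replaces at most one batch, so BPD draws at most $K(m+T)n$ samples. For affine constraints, testing $u\in\hat{\mathcal D}_i$ is a convex program in $n$ weights and one weighted point of $\mathrm{conv}\,\mathcal Z_i$. Our results concern samples only. We assume exact tests and centroids, and we claim no bound on arithmetic cost or storage.

**Comparisons with Existing Methods** If $Q$ is $\epsilon$-near $P$, then $|L_Q-L_P|\le2\epsilon$. Every backward solution therefore satisfies

$$\mathrm{gap}_P(\hat x,\hat\lambda)\le4\epsilon+\tau,\tag{2}$$

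which is the type of guarantee given by stochastic approximation and on-demand learning.

The converse fails. A pair satisfying (2) may ignore constraints of small scale or small multiplier, and it may violate noiseless constraints by order $\epsilon$. For MDPs, gap bounds of this type lead to $\tilde{\mathcal O}(|\mathcal S||\mathcal A|H^4/\epsilon^2)$ samples for one initial distribution (Jin and Sidford, 2020). Backward error gives $H^3$ for all initial states.

## 5. Main Results

### 5.1 Case I: General Programs

**Theorem 3 (PAC Backward Stability)** *For every program $P$ and all $\epsilon,\tau,\delta\in(0,1)$, BPD draws*

$$\mathcal O\left(\frac{m+d}{\epsilon^2}\,\ln^6\frac{m+d}{\epsilon\tau\delta}\right)$$

*samples. With probability at least $1-\delta$, its output is an $(\epsilon,\tau)$-backward solution.*

*Proof Outline.* Whether one point is safe for another depends only on two real statistics of $z$. A batch whose size is almost independent of $d$ can decide this, up to a change of $\eta$ in the radius. A batch has no influence on the iterates until it is used for a cut, so it can be reused until then. Each phase thus supplies the point $y^+$ required by Theorem 2, and the coin halves $G$ in expectation. Theorem 1 applies after $K$ phases. Section 6 gives the details.

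We call a method *static* if its sequence of queried indices, possibly random, is chosen independently of the oracle's answers.

**Theorem 4 (Optimality and the Need for Adaptive Sampling)** *Let $m\ge2$, $d\ge1$ and $\tau\le\epsilon\le1/100$. Suppose a method makes at most $N$ queries and, on every program with affine data, returns an $(\epsilon,\tau)$-backward solution with probability at least $0.9$. Then $N=\Omega((m+d)/\epsilon^2)$. If the method is static, then $N=\Omega(md/\epsilon^2)$.*

Static sampling does suffice when the answer is unambiguous. Consider the linear program

$$\text{minimize }c^Tx\ \text{ over }x\in\Re^d\quad\text{subject to}\quad P_iz(x)\le0,\quad i\le m.\tag{3}$$

Here $z(x)=a^Tx+b$, and $(a,b)$ ranges over a compact set $\mathcal Z_i\subset\Re^{d+1}$ with no normalization. For a set $B$ of $d$ constraints, let $A_B(Q)$ be the matrix with rows $(Q_ia)^T$, $i\in B$.

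**Definition 3** *The basis $B$ is $\epsilon$-stable if the following hold for every $Q$ that is $\epsilon$-near $P$:*

- *the matrix $A_B(Q)$ is invertible;*
- *the point $x_B(Q)$ that makes the constraints in $B$ tight satisfies all other constraints strictly;*
- *the multipliers $-A_B(Q)^{-T}c$ are positive.*

**Theorem 5 (Exact Recovery of the Optimal Basis)** *Let $B$ be $\epsilon$-stable, with $\epsilon\le1/2$. Draw $n(\epsilon,\delta/(5m^3))=\tilde{\mathcal O}(1/\epsilon^2)$ samples of each constraint and replace $P$ in (3) by the empirical laws. With probability at least $1-\delta$, the resulting program has a unique solution, and its tight constraints are exactly $B$.*

### 5.2 Case II: Discounted MDP

**Theorem 6 (Value, Policy and Occupancy)** *Let $0<\epsilon\le H$. Applied to (1), BPD uses $\tilde{\mathcal O}(|\mathcal S||\mathcal A|H^3/\epsilon^2)$ transitions and returns $(\hat v,\hat\lambda)$. With probability at least $1-\delta$, the policy $\hat\pi(a|i)\propto\hat\lambda_{i,a}$ is well defined and*

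$$\|\hat v-v^*\|_\infty\le\epsilon,\qquad\|v^{\hat\pi}-v^*\|_\infty\le\epsilon,\qquad\|\hat\lambda-\lambda^{\hat\pi}\|_1\le\epsilon .$$

This rate is known for the value and the policy, with better logarithms (Li et al., 2020; Zurek and Chen, 2026). The theorem shows that a generic solver attains it. The Markov structure enters only through deterministic perturbation bounds.

### 5.3 Summary, Discussions and Extensions

Up to logarithms, a stochastic program can be solved with $1/\epsilon^2$ samples per constraint and per variable, although it has about $md$ unknown coefficients. Conditioning affects only how the backward error translates into an error in the solution. Two questions remain open.

- Can the dependence on $\tau$ be removed for linear programs without assuming a stable basis?
- Can the same guarantee be achieved with the cheap coordinate updates and small storage of the method of Chen and Wang (2016)?

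## 6. Technical Proofs

### 6.1 Preliminary Lemmas

We use two published results.

**Grünbaum (1960).** Every closed halfspace containing the centroid of a convex body contains at least a fraction $\exp(-1)$ of its volume. Consequently, intersecting the body with a convex set that omits the centroid leaves at most a fraction $1-\exp(-1)$.

**Relative deviations** (Vapnik and Chervonenkis; see Boucheron et al., 2005, Theorem 5.1). Let $\hat P$ be the empirical law of $n$ samples from $P$. For a class of events with growth function $S$, each of

$$\sup_E\frac{P(E)-\hat P(E)}{\sqrt{P(E)}}\qquad\text{and}\qquad\sup_E\frac{\hat P(E)-P(E)}{\sqrt{\hat P(E)}}$$

exceeds $t$ with probability at most $4S(2n)\exp(-nt^2/4)$.

In Lemmas 1 and 2, all distributions are on a compact metric space $\mathcal Z$.

**Lemma 1** *Let $f:\mathcal Z\to\Re$ be continuous and let $0<\kappa\le1/3$. Suppose that for all $t$,*

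$$\arcsin\sqrt{P(f>t)}\le\arcsin\sqrt{P'(f>t)}+\kappa .$$

*Then for every $Q$ there is a $Q'$ with $Q'f\ge Qf$ and*

$$\mathsf h(Q',P')\le\mathsf h(Q,P)+\kappa\sqrt{12\ln(1/\kappa)}.$$

*Proof.* Let $\nu$ have density $g(\theta)=\sin2\theta$ on $(0,\pi/2)$, and set $g=0$ elsewhere. Under $\nu$, the variable $\sin^2\theta$ is uniform. Define

$$q(\theta)=\inf\{t:P(f>t)\le\sin^2\theta\},$$

and define $q'$ from $P'$ in the same way. The hypothesis gives $q'(\theta-\kappa)\ge q(\theta)$ for $\theta>\kappa$. Since $q(\theta)$ has the law of $f$ under $P$, we can couple $z\sim P$ with $\theta\sim\nu$ so that $f(z)=q(\theta)$. Couple $P'$ with $\nu$ likewise.

Define a Markov kernel $\mathsf K$ on $\mathcal Z$ as follows.

1. Given $z$, draw $\theta$ from its conditional law in the first coupling, and put $\theta'=\max\{\theta-\kappa,0\}$.
2. If $\theta'>0$, draw $z'$ from its conditional law given $\theta'$ in the second coupling.
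3. If $\theta'=0$, or if the draw has $f(z')<f(z)$, let $z'$ be a fixed maximizer of $f$.

We always have $f(z')\ge f(z)$, so $Q'=Q\mathsf K$ satisfies $Q'f\ge Qf$.

When $z\sim P$, a draw with $f(z')<f(z)$ has probability zero. Let $\nu_\kappa$ be the law of $\theta'$ in this case. Then $P\mathsf K$ and $P'$ are the images of $\nu_\kappa$ and $\nu$ under one kernel. Therefore

$$\mathsf h(Q',P')\le\mathsf h(Q\mathsf K,P\mathsf K)+\mathsf h(P\mathsf K,P')\le\mathsf h(Q,P)+\mathsf h(\nu_\kappa,\nu).$$

The law $\nu_\kappa$ has an atom $\sin^2\kappa$ at zero and density $g(\theta+\kappa)$ for $\theta>0$. The function $g$ is $2$-Lipschitz, and $(\sqrt a-\sqrt b)^2\le\min\{|a-b|,(a-b)^2/b\}$. Using symmetry about $\pi/4$ and $\sin2\theta\ge4\theta/\pi$ on $[0,\pi/4]$, we get

$$\mathsf h^2(\nu_\kappa,\nu)\le\kappa^2+\int_0^{\pi/2}\min\Big\{2\kappa,\frac{4\kappa^2}{\sin2\theta}\Big\}d\theta\le5\kappa^2+2\pi\kappa^2\ln\frac1\kappa\le12\kappa^2\ln\frac1\kappa.\qquad∎$$

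For continuous $\phi:\mathcal Z\to\Re^2$, let $\mathcal M(P,r)=\{Q\phi:Q\in\mathcal B(P,r)\}$. This set is convex and compact. We call a batch with empirical law $\hat P$ *$\eta$-accurate for $\phi$* if

$$\mathcal M(P,r)\subseteq\mathcal M(\hat P,r+\eta)\quad\text{and}\quad\mathcal M(\hat P,r)\subseteq\mathcal M(P,r+\eta)\qquad\text{for all }r\ge0.\tag{4}$$

**Lemma 2** *There is an absolute constant $C$ such that, for fixed $\phi$ and $\eta,p\in(0,1/2]$, a batch of size $n(\eta,p)$ is $\eta$-accurate for $\phi$ with probability at least $1-p$.*

*Proof.* Put $\kappa=\eta/(10\sqrt{\ln(1/\eta)})$. Then $\kappa\le1/3$ and $\ln(1/\kappa)\le5\ln(1/\eta)$, so $12\kappa^2\ln(1/\kappa)\le\eta^2$.

Consider the preimages under $\phi$ of open and closed halfplanes. This class is closed under complements and has $S(2n)\le4n^2$. By the relative deviation bounds, every $E$ in the class satisfies

$$\Big|\sqrt{P(E)}-\sqrt{\hat P(E)}\Big|\le\kappa/2,$$

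except with probability $32n^2\exp(-n\kappa^2/16)$. This probability is at most $p$ when $C$ is large enough.

Apply the bound to $E$ and to its complement. The angles $\arcsin\sqrt{P(E)}$ and $\arcsin\sqrt{\hat P(E)}$ then have sines within $\kappa/2$ and cosines within $\kappa/2$. They lie in $[0,\pi/2]$, so they differ by at most $\kappa$.

Lemma 1 now applies to $f=w^T\phi$ for every $w\in\Re^2$, with $P$ and $\hat P$ in either order. It bounds the support function of each left side in (4) by that of the right side. The sets are convex and compact, so the inclusions follow. ∎

**Lemma 3** *Condition on the history before phase $k$, and put $r=2k\eta$. With probability at least $1-\delta/(2K)$, the phase ends with*

$$y^+\in\mathcal D^r(y_k)\qquad\text{and}\qquad F(y^+)\le\min_{\mathcal D^{r+2\eta}(y_k)}F+5\cdot2^{-K}.$$

*Proof.* Write $y_k=(x_k,s_k)$. Call a batch of constraint $i$ *accurate at* $u=(x,s)$ if it is $\eta$-accurate for $\phi(z)=(z(x_k),z(x))$. Membership of $u$ in $\mathcal D_i(y_k;R,\rho)$ is a condition imposed on every point of $\mathcal M(R,\rho)$. Accuracy at $u$ therefore gives

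$$u\in\mathcal D_i(y_k;P_i,r+2\eta)\ \Longrightarrow\ u\in\hat{\mathcal D}_i\ \Longrightarrow\ u\in\mathcal D_i(y_k;P_i,r).\tag{5}$$

*Reuse of batches.* The phase examines at most $T$ batches of each constraint. Regard these $mT$ independent batches as drawn in advance. For each batch $\beta$, define a *shadow run* in which the set $\hat{\mathcal D}_i$ of $\beta$ is replaced by $\mathcal Y$. The centroids of this run are independent of $\beta$.

Until the real run cuts with $\beta$, both runs make the same decisions. Indeed, whenever $\beta$ is current during that time, either it passes the centroid or a smaller index rejects it. So every point accepted while $\beta$ is current is a centroid of the shadow run of $\beta$.

Let $y^*$ minimize $F$ on $\mathcal D^{r+2\eta}(y_k)$. It does not depend on the batches of this phase. By Lemma 2, every batch is accurate at $y^*$ and at all centroids of its own shadow run, except with probability $mT(T+1)p=\delta/(2K)$. Assume that this holds.

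*Safety.* By (5), every accepted point lies in $\mathcal D^r(y_k)$. So does $y_k$, and hence so does $y^+$.

*Progress.* By (5) and (D1), every set $\hat{\mathcal D}_i$ used for a cut contains $y^*$ and $\mathcal Y^\circ$. By convexity it contains

$$\mathcal W^*=(1-2^{-K})y^*+2^{-K}\mathcal Y^\circ .$$

Since $K\ge11$, the volume of $\mathcal W^*$ relative to $\mathcal Y$ is

$$2^{-K(m+d)}3^{-m}\ge\exp(-K(m+d)).$$

By Grünbaum's inequality, the final $\mathcal W$ has relative volume at most $(1-\exp(-1))^T<\exp(-K(m+d))$. Some $w\in\mathcal W^*$ was therefore removed, and this can only have happened at an accepted point $u$. Then

$$F(y^+)\le F(u)\le F(w)\le F(y^*)+5\cdot2^{-K}.\qquad∎$$

### 6.2 Proofs of Theorems 3, 4, 5 and 6

**Proof of Theorem 3** Let $G_k=G(y_k,2k\eta)$, and let $E_k$ be the event that the conclusion of Lemma 3 holds in phases $0,\dots,k-1$. Then $\mathbf P(E_K)\ge1-\delta/2$. The coin of each phase is independent of everything before it, so Theorem 2 gives

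$$\mathbf E[G_{k+1}\mathbf 1_{E_{k+1}}]\le\tfrac12\big(\mathbf E[G_k\mathbf 1_{E_k}]+5\cdot2^{-K}\big).$$

Since $G_0\le5$, it follows that

$$\mathbf E[G_K\mathbf 1_{E_K}]\le10\cdot2^{-K}\le\frac\delta2\cdot\frac{\tau^3}{72m}.$$

By Markov's inequality, with probability at least $1-\delta$ the event $E_K$ holds and $G(y_K,\epsilon)=G_K\le\tau^3/(72m)$. The point $y_0$ is feasible, so on $E_K$ the point $y_K$ is feasible by (D3). Theorem 1 now gives the guarantee.

To count samples, let $\ell=\ln\frac{m+d}{\epsilon\tau\delta}$. Then $K=\mathcal O(\ell)$, $m+T=\mathcal O((m+d)\ell)$ and $n=\mathcal O(\ell^4/\epsilon^2)$. Their product is the stated bound. ∎

**Proof of Theorem 4** Take $\mathcal X=[-1,1]^d$, $c=0$, $\Lambda$ the probability simplex, and $\mathcal Z_i=\{\pm1,\pm x_1,\dots,\pm x_d\}$. Put $\Delta=50\epsilon\le1/2$. By (2), a successful output has $\mathrm{gap}_P\le\Delta/10$.

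We use Pinsker's inequality and the chain rule for Kullback–Leibler divergence. The divergence of a fair sign from a sign with mean $\pm\Delta$ is $-\frac12\ln(1-\Delta^2)\le\Delta^2$.

*Dependence on $m$.* In a reference program, every constraint is a fair random sign. In program $i$, the sign of constraint $i$ has mean $\Delta$ instead. The gap there is $\Delta(1-\hat\lambda_i)$, so $\mathbf E_i\hat\lambda_i\ge0.81$. Let $N_i$ be the number of queries to constraint $i$. With $\mathbf E_0$ denoting the reference expectation,

$$\mathbf E_i\hat\lambda_i\le\mathbf E_0\hat\lambda_i+\sqrt{\Delta^2\,\mathbf E_0N_i/2}.$$

Averaging over $i$ gives $0.81\le1/m+\sqrt{\Delta^2N/(2m)}$. Hence $N\ge m/(6\Delta^2)$.

*Dependence on $d$.* Fix an index $i^*$ and let all other constraints equal $-1$. For $\sigma\in\{-1,0,1\}^d$, let constraint $i^*$ equal $\pm x_j$ with probability $(1\pm\Delta\sigma_j)/(2d)$. For $\sigma\in\{\pm1\}^d$ the gap is at least $\Delta(1+\sigma^T\hat x/d)$. Therefore

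$$\mathbf E_\sigma[-\sigma^T\hat x/d]\ge0.81-0.1=0.71.$$

Let $N^*$ bound the expected number of queries to $i^*$ under every $\sigma$. Let $\sigma^{(j)}$ be $\sigma$ with entry $j$ set to zero. One sample under $\sigma^{(j)}$ has divergence at most $\Delta^2/d$ from one sample under $\sigma$. Hence

$$\mathbf E_\sigma[-\sigma_j\hat x_j]\le\mathbf E_{\sigma^{(j)}}[-\sigma_j\hat x_j]+\sqrt{2N^*\Delta^2/d}.$$

The first term on the right averages to zero over $\sigma_j=\pm1$. Averaging over $j$ and $\sigma\in\{\pm1\}^d$ gives $N^*\ge d/(4\Delta^2)$.

We may always take $N^*=N$, which completes the first claim. For a static method, let $i^*$ be the index with the fewest expected queries. We may then take $N^*=N/m$, which proves the second. ∎

**Proof of Theorem 5** Put $p=\delta/(5m^3)$. For $l=0,\dots,d$ and $i\in B$, define $\psi^l_i:\mathcal Z_i\to\Re^{d+1}$ as follows. Let $\psi_i^0(a,b)=(a,b)$. For $l\ge1$, let $\psi_i^l(a,b)=(a,-1)$ if $i$ is the $l$-th element of $B$, and $(a,0)$ otherwise.

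Fix $l$, and let $\hat M$ be the $d\times(d+1)$ matrix with rows $\hat P_i\psi_i^l$, $i\in B$. Let $V_{ij}$ be the space of vectors that are supported on the first $j$ coordinates and annihilated by all rows of $\hat M$ except possibly row $i$. This space is independent of batch $i$.

If $\dim V_{ij}\le2$, apply Lemma 2 with $\eta=\epsilon$ to the inner products of $\psi_i^l$ with two vectors spanning $V_{ij}$, and take $r=0$ in (4). Except with probability $p$, this gives $Q_i\in\mathcal B(P_i,\epsilon)$ with

$$(Q_i\psi_i^l)^Tu=(\hat P_i\psi_i^l)^Tu\qquad\text{for all }u\in V_{ij}.\tag{6}$$

Assume that all these applications succeed, for all $l,i,j$.

Let $j$ be the smallest index such that the first $j$ columns of $\hat M$ are dependent. Their kernel is one-dimensional. Let $u\neq0$ span it, padded with zeros. Deleting a row raises the dimension of a kernel by at most one, so $\dim V_{ij}\le2$ for every $i\in B$. By (6), there is an $\epsilon$-near $Q$ with $(Q_i\psi_i^l)^Tu=0$ for all $i\in B$.

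Since $A_B(Q)$ is invertible, we must have $u_{d+1}\ne0$. Thus $j=d+1$, and $A_B(\hat P)$ is invertible. Scaling so that $u_{d+1}=1$, we obtain $\epsilon$-near programs $Q^0,\dots,Q^d$ with

$$x_B(\hat P)=x_B(Q^0),\qquad A_B(\hat P)^{-1}e_l=A_B(Q^l)^{-1}e_l\quad(1\le l\le d).$$

The $l$-th empirical multiplier therefore equals the $l$-th multiplier of $Q^l$, which is positive by stability.

For $i\notin B$, the point $\hat x=x_B(\hat P)$ is independent of batch $i$. By Lemma 2, except with probability $p$ there is $Q_i\in\mathcal B(P_i,\epsilon)$ with $Q_iz(\hat x)=\hat P_iz(\hat x)$. Use this $Q_i$ as the $i$-th component of $Q^0$. Stability then gives $\hat P_iz(\hat x)<0$.

So in the empirical program $\hat x$ is feasible, is tight exactly on $B$, and has positive multipliers. It is therefore the unique solution. The total failure probability is at most $(d(d+1)^2+m)p\le\delta$, since $d\le m$. ∎

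**Proof of Theorem 6** Take $\mathcal X=[-1,H+1]^{\mathcal S}$ and $\Lambda=\{\lambda\ge0:\|\lambda\|_1\le H+1\}$. Dividing $z$ by $5H$, $\lambda$ by $2H$ and $c$ by $10H^2$ normalizes (1). Put

$$\epsilon_0=\frac{\epsilon}{4H^{3/2}},\qquad\tau_0=\frac{\epsilon}{4|\mathcal S|(H+1)}.$$

Run BPD with accuracy $\epsilon_0$ and tolerance $\tau_0/(10H^2)$. Since $m+d\le2|\mathcal S||\mathcal A|$, the sample size is as stated. With probability at least $1-\delta$, some MDP $Q$ that is $\epsilon_0$-near $P$ has $\mathrm{gap}_Q(\hat v,\hat\lambda)\le\tau_0$ in the original scale.

*Step 1: the output solves $Q$.* Let $g_{i,a}\ge0$ be the slack of constraint $(i,a)$ at $v_Q^*$, and let $\lambda_Q^*\in\Lambda$ be the occupancy of an optimal policy of $Q$. For all $v$ and $\lambda$,

$$L_Q(v,\lambda^*_Q)=\xi^Tv_Q^*,\qquad L_Q(v^*_Q,\lambda)=\xi^Tv^*_Q-\lambda^Tg .$$

Hence both terms of the duality gap lie within $\tau_0$ of $\xi^Tv_Q^*$.

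Let $b\ge0$ be the largest constraint violation of $\hat v$ in $Q$. Then $\xi^T\hat v+(H+1)b\le\xi^Tv^*_Q+\tau_0$, while $\hat v\ge v_Q^*-Hbe$. So $b\le\tau_0$, and the nonnegative vector $\hat v-v_Q^*+Hbe$ has $\xi$-average at most $\tau_0$. It follows that

$$\|\hat v-v_Q^*\|_\infty\le\max\{H,|\mathcal S|\}\,\tau_0\le\epsilon/4.$$

Let $Q_a$ be the transition matrix of action $a$, and put $\rho=\xi-\sum_a(I-\gamma Q_a^T)\hat\lambda_{\cdot,a}$. Evaluating $L_Q(\cdot,\hat\lambda)$ at $v_Q^*-\mathrm{sign}(\rho)\in\mathcal X$ gives

$$\hat\lambda^Tg+\|\rho\|_1\le\tau_0 .$$

Thus $\sum_a\hat\lambda_{i,a}\ge\xi_i-\tau_0\ge1/(2|\mathcal S|)$, and $\hat\pi$ is well defined. As in Chen and Wang (2016), this bounds the expected slack of $\hat\pi$ at every state by $2|\mathcal S|\tau_0$. Hence

$$\|v_Q^*-v_Q^{\hat\pi}\|_\infty\le2|\mathcal S|H\tau_0\le\epsilon/2.$$

The state marginals of $\lambda_Q^{\hat\pi}$ and $\hat\lambda$ differ by $(I-\gamma Q_{\hat\pi}^T)^{-1}\rho$, so $\|\hat\lambda-\lambda_Q^{\hat\pi}\|_1\le H\tau_0\le\epsilon/4$.

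*Step 2: from $Q$ to $P$.* Fix a policy $\pi$ and an initial state. The laws of the first $t$ transitions under $P$ and $Q$ have Hellinger affinity at least $(1-\epsilon_0^2/2)^t$. Their total variation distance is therefore at most $\epsilon_0\sqrt t$. Jensen's inequality gives $\sum_{t\ge1}\gamma^{t-1}\sqrt t\le H^{3/2}$. Hence, for every $\pi$,

$$\|v_P^\pi-v_Q^\pi\|_\infty\le\epsilon/4,\qquad\|\lambda_P^\pi-\lambda_Q^\pi\|_1\le\epsilon/2 .$$

In particular $\|v_P^*-v_Q^*\|_\infty\le\epsilon/4$. Combining these bounds with Step 1 proves all three claims. ∎
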